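\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Mh}{\hat M^2_n(x)}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\allowdisplaybreaks

\title{On Strong Consistency of Double Smoothed Volatility Estimation:\\
Null Recurrence and the Fourth Moment of the Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the double smoothed volatility estimator of a Harris
recurrent jump-diffusion is strongly consistent under the customary condition
that bandwidth times local time tends to infinity almost surely. At a level
from which jumps occur, this condition is sufficient if and only if the jumps
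have a finite fourth moment and the process avoids the level during $[t,2t]$
with probability bounded away from zero. It is therefore insufficient for every
positive recurrent process. For null recurrent processes of index less than one
with a finite fourth jump moment it is both necessary and sufficient, with no
iterated logarithm. We also obtain an explicit series test for the bandwidths,
and its counterpart for jumps with power tails.
\end{abstract}

\section{Introduction}

The conditional variance of an interest rate or an asset price has to be learned
from a single trajectory, and that trajectory need not be stationary. It is thus
of interest to know whether an estimator converges along almost every
trajectory when only recurrence is assumed.

We study this question for the jump-diffusion
\begin{equation}\label{model}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+\int_Y c(X_{t-},y)\,N(dt,dy).
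\end{equation}
Here $W$ is a Brownian motion, $\Pi$ is a probability measure on $Y$, and the
counting measure $N$ has compensator $\lambda(X_{t-})\Pi(dy)dt$. The volatility
at the level $x$ is $M^2(x)=\sigma^2(x)+\lambda(x)\int c^2(x,y)\Pi(dy)$.

Bandi and Phillips \cite{bp} introduced double smoothing for recurrent
diffusions. Bandi and Nguyen \cite{bn} and Johannes \cite{joh} estimated $M^2$
by single smoothing, and Song \cite{song} carried double smoothing over to
\eqref{model}. Theorem 2.1(i) of \cite{song} asserts strong consistency, for
positive and null recurrent processes alike, when the sampling is fine enough
and
\begin{equation}\label{usual}
\text{bandwidth}\times\text{local time at }x\longrightarrow\infty\quad\text{a.s.}
\end{equation}
Conditions of this kind go back to \cite{bp,bn}, and Bandi, Corradi and Moloche
\cite{bcm} base a bandwidth selection method on them. Ueltzh\"ofer \cite{ue} and
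Park and Wang \cite{pw} prove convergence in probability and in law for related
estimators. For null recurrent Markov chains, the consistency theorems of
Karlsen and Tj{\o}stheim \cite{kt} and Gao, Kanaya, Li and Tj{\o}stheim
\cite{gklt} keep the bandwidth above the critical order by a power of the sample
size. For independent data the sharp conditions for almost sure convergence
contain an iterated logarithm; see Deheuvels \cite{deh} for density estimation
and Devroye \cite{dev} for nearest neighbour regression.

We ask for which processes \eqref{usual} does imply strong consistency. The
independent case suggests that it never does, and the assertion in \cite{song}
is indeed false for positive recurrent processes. It is nevertheless true for a
large class of null recurrent processes, which we identify exactly. For these
processes the local time is so often unusually small that \eqref{usual} amounts
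to the convergence of a series. The same series controls the estimation error,
through the theorem of Hsu and Robbins \cite{hr} and Erd\H{o}s \cite{erd} applied
to the squared jumps. This is why a fourth moment decides the consistency of an
estimator of a second moment. We know of no earlier necessary and sufficient
bandwidth condition for strong consistency under null recurrence.

Section 2 contains the assumptions and the results. The lemmas and the proofs
are in Section 3.

\section{Technical assumptions and Almost sure properties}

Fix $x\in\mathbb R$ and let $I=(x-1,x+1)$. The initial law of $X$ is arbitrary,
and $P_w,E_w$ refer to $X_0=w$. Let $V$ denote $c^2(x,y)$ with $y$ drawn from
$\Pi$, so that
\[
M^2(x)=\sigma^2(x)+\theta,\qquad \theta=\lambda(x)EV,\qquad M^4(x)=\lambda(x)EV^2 .
\]
We observe $X_{i\Delta_n}$ for $0\le i\le n$, and put $T_n=n\Delta_n$. With
$K_h=h^{-1}K(\cdot/h)$, the double smoothed estimator is
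\begin{equation}\label{est}
\Mh=\frac{\sum_{i<n}K_{h_n}(X_{i\Delta_n}-x)\,\bar M_n(X_{i\Delta_n})}
{\sum_{i<n}K_{h_n}(X_{i\Delta_n}-x)},\qquad
\bar M_n(z)=\frac{\sum_{j<n}1_{\{|X_{j\Delta_n}-z|\le\eps_n\}}
(X_{(j+1)\Delta_n}-X_{j\Delta_n})^2}
{\Delta_n\sum_{j<n}1_{\{|X_{j\Delta_n}-z|\le\eps_n\}}},
\end{equation}
with $0/0=0$. This is the estimator of \cite{song} with the entrance times taken
on the observation grid, as in the proofs there. Let $\bar L(t,z)$ be the
chronological local time, that is, the density of
$A\mapsto\int_0^t1_A(X_u)du$. Put
\[
L_n=\bar L(T_n,x),\qquad b_n=h_n+\eps_n,\qquad U(t)=E_x\bar L(t,x).
\]

\begin{ass}\label{a1}
(i) The functions $\mu,\sigma$ are locally Lipschitz on $\mathbb R$ with linear
growth, and $\sigma(z)\ge C^{-1}(1+|z|)^{-p}$ for some $p\ge0$. The function
$\lambda\ge0$ is bounded and continuous.

(ii) The function $c$ is measurable, and
$|c(z,y)-c(z',y)|\le C(1+|c(x,y)|)|z-z'|$ for $z,z'\in I$.

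(iii) $\theta>0$, and $\int|c(x,y)|^\alpha\Pi(dy)<\infty$ for some $\alpha>2$.
\end{ass}

\begin{ass}\label{a2}
The process $X$ is Harris recurrent.
\end{ass}

\begin{remark}
By Assumption \ref{a1}, $X$ is a strong Markov process made of diffusion paths
separated by a locally finite set of jumps. The condition $\theta>0$ says that
jumps contribute to the volatility at $x$.
\end{remark}

\begin{ass}\label{a3}
The kernel $K$ is a symmetric, continuously differentiable probability density,
supported in $[-1,1]$, with $K(0)>0$.
\end{ass}

\begin{ass}\label{a4}
The design $(\Delta_n,h_n,\eps_n)$ is deterministic, $T_n\to\infty$, $b_n\to0$,
and
\[
\Delta_n\log n=o\big((h_n\wedge\eps_n)^2\big),\qquad \Delta_nL_n^2\to0\quad\text{a.s.}
\]
\end{ass}

\begin{remark}
The two displayed conditions follow from
\begin{equation}\label{fine}
L_n(h_n\wedge\eps_n)^{-1}(\Delta_n\log n)^{1/2}\to0\quad\text{a.s.},
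\end{equation}
which is the sampling condition of \cite{song} with $\log n$ in place of the
smaller $\log(1/\Delta_n)$. We assume neither monotonicity of the bandwidths nor
a bound on their ratio.
\end{remark}

The relevant property of the process is the presence of long gaps between its
visits to $x$:
\begin{equation}\tag{G}\label{G}
\liminf_{t\to\infty}P_x\big(X_u\ne x\text{ for all }u\in[t,2t]\big)>0 .
\end{equation}
By Lemma \ref{lren} below, \eqref{G} holds whenever $U$ is comparable to a
regularly varying function of index in $[0,1)$.

\begin{theorem}\label{main}
Under Assumptions \ref{a1}--\ref{a3}, the following are equivalent.

(a) $\Mh\to M^2(x)$ a.s.\ for every design that satisfies Assumption \ref{a4}
and $b_nL_n\to\infty$ a.s.

(b) Condition \eqref{G} holds and $M^4(x)<\infty$.

\noindent If (b) fails, a design violating (a) can be chosen with $h_n=\eps_n$
nonincreasing, $T_n$ nondecreasing and \eqref{fine} in force. Along it, almost
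surely, $\liminf\Mh=\sigma^2(x)$ if \eqref{G} fails, and $\limsup\Mh=\infty$ if
\eqref{G} holds and $M^4(x)=\infty$.
\end{theorem}

Under \eqref{G} an individual design can be tested by a series. Let $\cK$ be the
set of integers $k$ such that $2^{-k-1}<b_n\le2^{-k}$ for some $n$. For
$k\in\cK$ define
\[
t_k=\min\{T_n:\ 2^{-k-1}<b_n\le 2^{-k}\},\qquad v_k=2^{-k}U(t_k).
\]
The series below run over $k\in\cK$.

\begin{theorem}\label{series}
Let Assumptions \ref{a1}--\ref{a4} and \eqref{G} hold.

(i) If $\sum v_k^{-1}<\infty$, then $b_nL_n\to\infty$ a.s. If
$\sum v_k^{-1}=\infty$, then $\liminf b_nL_n<\infty$ and
$\liminf\Mh=\sigma^2(x)$ a.s.

(ii) If $\sum v_k^{-1}E[V(V\wedge v_k)]<\infty$, then $\Mh\to M^2(x)$ a.s.

(iii) If $\sum v_k^{-1}<\infty$ and $\sum v_k^{-1}E[(V\wedge v_k)^2]=\infty$,
then $\limsup\Mh=\infty$ a.s.

\noindent In particular, if $M^4(x)<\infty$, then
\[
\Mh\to M^2(x)\ \text{a.s.}\iff b_nL_n\to\infty\ \text{a.s.}\iff\sum v_k^{-1}<\infty .
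\]
If instead $\Pi(|c(x,\cdot)|>r)\asymp r^{-\alpha_0}$ as $r\to\infty$, with
$2<\alpha_0<4$, then strong consistency is equivalent to
$\sum v_k^{1-\alpha_0/2}<\infty$.
\end{theorem}

For comparison we record what holds without \eqref{G}. The next two statements
are analogues of the independent case \cite{deh,dev}.

\begin{theorem}\label{loglog}
Let Assumptions \ref{a1}--\ref{a4} hold.

(i) If $V$ is bounded and $b_nL_n/\log\log(1/b_n)\to\infty$ a.s., then
$\Mh\to M^2(x)$ a.s.

(ii) If $b_{n+1}/b_n\to1$ and $b_nL_n/\log\log(1/b_n)\to0$ a.s., then
$\liminf\Mh=\sigma^2(x)$ a.s.
\end{theorem}

\begin{cor}[Stationary Case]\label{stat}
Let Assumptions \ref{a1}--\ref{a4} hold and let $X$ be positive Harris
recurrent. Then \eqref{G} fails. If $V$ is bounded and
$b_nT_n/\log\log T_n\to\infty$, then $\Mh\to M^2(x)$ a.s. If $b_{n+1}/b_n\to1$
and $b_nT_n/\log\log T_n\to0$, then $\liminf\Mh=\sigma^2(x)$ a.s.
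\end{cor}

\begin{remark}
An Ornstein--Uhlenbeck process with bounded compound Poisson jumps therefore
gives a counterexample to Theorem 2.1(i) of \cite{song}. Infinitely often, the
estimator misses the jump part of the volatility altogether. This does not
contradict convergence in probability or in law.
\end{remark}

\begin{remark}
Let $X$ be a Brownian motion plus a centred compound Poisson process satisfying
Assumption \ref{a1}(iii). Then $U(t)\asymp\sqrt t$ by the local limit theorem.
Take $T_n=n^{1/4}$ and $h_n=\eps_n=T_n^{-1/2}(\log T_n)^\beta$, so that
$v_k\asymp k^\beta$. With a finite fourth moment, strong consistency holds
exactly when $\beta>1$. With tail index $\alpha_0\in(2,4)$, it holds exactly
when $\beta>2/(\alpha_0-2)$.

Now take bounded jumps and bandwidths
$T_n^{-1/2}\log T_n(\log\log T_n)^{3/2}$. The estimator is strongly consistent.
Yet $\liminf b_nL_n/\log\log(1/b_n)=0$ a.s., by Theorem \ref{series}(i) applied
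to the bandwidths $T_n^{-1/2}\log T_n\log\log T_n$. So Theorem \ref{main} is not
a consequence of an iterated logarithm condition hidden in \eqref{usual}.
\end{remark}

\begin{remark}
The two bandwidths enter the criteria only through their sum. Thus the condition
$\eps_nL_n\to\infty$ on the first smoothing step, imposed in \cite{song}, is not
necessary. All the results also hold for the single smoothed estimator of
\cite{bn}, with $h_n$ in place of both $b_n$ and $h_n\wedge\eps_n$: take
$\kappa_n=K$ in the proof of Lemma \ref{lred}. We do not treat data-driven
bandwidths. When $M^4(x)=\infty$ and the jump tail is irregular, parts (ii) and
(iii) of Theorem \ref{series} can leave an individual design undecided; Theorem
\ref{main} has no such exception.
\end{remark}

\section{Detailed Proofs}

We write $\lesssim$ for an inequality up to a constant that does not depend on
the running indices, and $\asymp$ for a two-sided one. A \emph{jump} is an atom
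of $N$. A jump at time $u$ has size $J_u=X_u-X_{u-}$ and is a jump \emph{from}
$X_{u-}$. It is \emph{near} if $X_{u-}\in I$ or $X_u\in I$. Sums over $u$ run
over jump times, and $\tau$ is the first of them. Put
\[
H_w=\inf\{t\ge0:X_t=w\},\qquad R=\inf\{t\ge1:X_t=x\},\qquad
I_k=[x-2^{1-k},x+2^{1-k}].
\]

\subsection{Preliminary Lemmas with Proofs}

\begin{lemma}\label{lhit}
For $t\ge1$, the function $d_t(w,w')=E_w[1\wedge(H_{w'}/t)]$ satisfies the
triangle inequality and
$d_t(w,w')\lesssim(1+|w'|)^{2p+1}|w-w'|$. Almost surely, $X$ visits $x$ at
arbitrarily large times.
\end{lemma}

\begin{proof}
The triangle inequality follows from the strong Markov property. For the bound
we may suppose $w'<w<w'+1$, the other side being symmetric. Choose
$a=C(1+|w'|)^{2p+1}\ge1$ so that $\sigma^2a^2/2\ge|\mu|a+\lambda+1$ on
$[w',w'+1]$, and let
\[
f(z)=\frac{e^{-a(z-w')}-e^{-a}}{1-e^{-a}} .
\]
By It\^o's formula, $e^{-t}f(X_t)1_{\{t<\tau\}}$, stopped on leaving
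$(w',w'+1)$, is a bounded submartingale. Hence
$E_we^{-H_{w'}}\ge f(w)\ge1-2a(w-w')$. The bound follows from
$1\wedge r\le2(1-e^{-r})$.

Chaining this estimate gives $\inf_{w\in A}E_we^{-H_x}>0$ for every compact $A$.
By Assumption \ref{a2} some compact set is visited at arbitrarily large times,
and the conditional Borel--Cantelli lemma completes the proof.
\end{proof}

Define $R_0=H_x$ and $R_j=\inf\{t\ge R_{j-1}+1:X_t=x\}$. The path on
$(R_{j-1},R_j]$, with the marks of its jumps, is \emph{cycle} $j$. The cycles
$j\ge1$ are i.i.d.\ copies of the path on $(0,R]$ under $P_x$. Write
\[
D_j=R_j-R_{j-1}\ge1,\qquad \nu(t)=\max\{j:R_j\le t\},\qquad
\phi(t)=E[1\wedge(D_1/t)].
\]
The function $\phi$ is continuous and decreases to $0$. After any stopping time
$u\le R$, the remaining time $R-u$ is at most the time $R$ of the shifted path.
We use this whenever we apply the Markov property inside a cycle.

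\begin{lemma}\label{lcyc}
The local time is jointly continuous on $[0,\infty)\times I$. Both
$\sup_{z\in I}\bar L(R,z)$ and the number of near jumps in $(0,R]$ have
$P_w$-expectations bounded in $w$. The functions $s(z)=E_x\bar L(R,z)$ and
$s_0(z)=E_x\bar L(1\wedge\tau,z)$ are continuous on $I$ and positive at $x$.
Almost surely,
\begin{equation}\label{ratio}
\sup_{|z-x|\le r}\Big|\frac{\bar L(t,z)}{\nu(t)}-s(x)\Big|\longrightarrow0
\qquad\text{as }(t,r)\to(\infty,0).
\end{equation}
\end{lemma}

\begin{proof}
Begin a sojourn when $X$ is first in $\bar I$, end it at the next jump or exit
from $(x-2,x+2)$, and repeat. Every near jump begins or ends a sojourn. During a
sojourn, $X$ is a nondegenerate diffusion killed at a bounded rate. With
probability bounded below, it visits $x$ at least one time unit after the
sojourn begins and before it ends. So the number of sojourns begun by time $R$
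has a geometric tail, uniformly in $w$.

The local time of one sojourn is jointly continuous. Its supremum has bounded
mean: pass to natural scale and use the Barlow--Yor inequality
$E\sup_zL^z_\infty(M)\le CE\sup_t|M_t-M_0|$ for continuous local martingales
\cite{by}. This gives the moment bounds and, by dominated convergence, the
continuity of $s$ and $s_0$. They are positive at $x$ because a nondegenerate
diffusion accumulates local time at its starting point immediately.

Finally, apply the strong law to the local times of the cycles at $x$, and to
their oscillations over $|z-x|\le r$ for rational $r$. The mean oscillation
tends to $0$ with $r$, and $R_{\nu(t)}\le t<R_{\nu(t)+1}$. This proves
\eqref{ratio}.
\end{proof}

Assumption \ref{a1}(ii) gives $c^2(z,y)\lesssim1+c^2(x,y)$ on $I$. Hence, by the
compensation formula, for $k\ge2$,
\begin{equation}\label{Zstar}
Z^*_k:=\sum_{u\le R}(1+J_u^2)1_{I_k}(X_{u-})\qquad\text{satisfies}\qquad
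\sup_wE_wZ_k^*\le C_12^{-k}.
\end{equation}
The same formula gives
\begin{equation}\label{first}
P_x(\tau<1,\ X_{\tau-}\in dz,\ \text{mark}\in dy)=s_0(z)\lambda(z)\,dz\,\Pi(dy),
\qquad z\in I .
\end{equation}
Almost surely there is no jump from $x$ itself. So for large $k$ the initial
segment $[0,R_0]$ contains no jump from $I_k$.

\begin{lemma}\label{lren}
We have $U(t)\asymp1/\phi(t)$ for $t\ge1$, and \eqref{G} is equivalent to
\begin{equation}\label{G2}
\liminf_{t\to\infty}P(D_1>t)/\phi(t)>0 .
\end{equation}
It holds if $U$ is comparable to a regularly varying function of index in
$[0,1)$.
\end{lemma}

\begin{proof}
The renewal function $G(t)=\sum_{j\ge0}P_x(R_j\le t)$ satisfies
$1\le G(t)\phi(t)\le2$ by \cite[Lemma 1]{eri}. Local time at $x$ grows only
during the first time unit of each cycle. So $U(1)=s(x)$, and Wald's identity
gives $U(t)\le s(x)G(t)\le U(t+1)\le U(t)+s(x)$. This proves the first claim.

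If $X$ avoids $x$ on $[t,2t]$, then $R_j\le t$ and $D_{j+1}>t$ for some $j$.
Conversely, for $t>2$, each of the disjoint events
$\{R_j\le t/2,\ D_{j+1}>2t\}$ forces $X$ to avoid $x$ on $[t,2t]$. Since
$\phi(t/2)\le4\phi(2t)$, the probability in \eqref{G} lies between
$P(D_1>2t)/(4\phi(2t))$ and $2P(D_1>t)/\phi(t)$.

For the last claim, let $m(t)=E[D_1\wedge t]=t\phi(t)\asymp t/U(t)$. There is
$A>1$ with $m(At)\ge2m(t)$ for large $t$. Then
$m(t)\le m(At)-m(t)\le AtP(D_1>t)$, which is \eqref{G2}.
\end{proof}

A large jump can both distort the estimator and start a long absence from $x$.
The next lemma limits this dependence.

\begin{lemma}\label{ldec}
There is $\gamma>0$ such that, for large $k$ and every $t$ with
$\phi(t)\le2^{-k}$,
\[
E_x\big[(1\wedge(R/t))\,Z_k^*\big]\lesssim2^{-(1+\gamma)k}.
\]
\end{lemma}

\begin{proof}
For a jump at time $u\le R$, bound $1\wedge(R/t)$ by
$1\wedge(u/t)+1\wedge((R-u)/t)$. Since $1\wedge(u/t)=t^{-1}\int_0^t1_{\{r<u\}}dr$,
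the Markov property at $r$ and \eqref{Zstar} bound the contribution of the first
term by
\[
C_12^{-k}\,t^{-1}\int_0^tP_x(R>r)\,dr=C_12^{-k}\phi(t).
\]
For the second term, note that $E_w[1\wedge(R/t)]\le d_t(w,x)+\phi(t)$, and put
\[
g(z)=\int d_t\big(z+c(z,y),x\big)\,\Pi(dy).
\]
The strong Markov property at the jump times, the compensation formula and
H\"older's inequality bound its contribution by a constant times
$2^{-k}\big(\phi(t)+\sup_{I_k}g^{1-2/\alpha}\big)$.

It remains to bound $g$. On $\{\tau<1\}$ the process must return from $X_\tau$
to $x$ by time $R$. So \eqref{first} gives $\int_Igs_0\lambda\,dz\le\phi(t)$,
where $s_0\lambda$ is bounded below near $x$. By Lemma \ref{lhit} and Assumption
\ref{a1}(ii), for $z,z'\in I$,
\[
g(z)-g(z')\lesssim\int1\wedge\big((1+|c(x,y)|)^{2p+2}|z-z'|\big)\,\Pi(dy)
\lesssim|z-z'|^{1/(p+1)} .
\]
Averaging over $|z'-x|\le2^{-k/2}$ yields
$\sup_{I_k}g\lesssim2^{k/2}\phi(t)+2^{-k/(2p+2)}\lesssim2^{-k/(2p+2)}$.
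\end{proof}

We next need a substitute for Wald's identity at a last exit time. The first
step of the proof is the known quantitative form of the Hsu--Robbins theorem;
see Chow and Lai \cite{cl}.

\begin{lemma}\label{lwald}
Let $(\xi_j,w_j)$ be i.i.d.\ copies of a pair $(\xi,w)$ with $E\xi=0$,
$0\le w\le1$ and $\varphi=Ew>0$. Let $S_i=\xi_1+\dots+\xi_i$ and
$\Lambda=\sup\{i\ge1:|S_i|>i\}$, with $\sup\emptyset=0$. Then, with an absolute
constant $C$,
\[
P\Big(\sum_{j\le\Lambda+1}w_j\ge\frac12\Big)\le
C\Big(\varphi+E[w|\xi|]+E\big[|\xi|\,(1\wedge\varphi|\xi|)\big]\Big).
\]
\end{lemma}

\begin{proof}
Write $\Lambda_a=\sup\{i:|S_i|>ai\}$. Suppose first that $v=E\xi^2<\infty$.
Stopping when $|S_i|$ first exceeds $l/24$, and using Kolmogorov's inequality
twice, we get
\[
P\big(\max_{i\le l}|S_i|>l/8\big)\le lP(|\xi|>l/24)+\big(1\wedge(576v/l)\big)^2 .
\]
Multiplying by $l$ and summing over $l=1,2,4,\dots$ gives $E\Lambda_{1/4}\le Cv$.

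In general, split $\xi$ into the centred versions of
$\xi1_{\{|\xi|\le1/\varphi\}}$ and $\xi1_{\{|\xi|>1/\varphi\}}$. Apply the
preceding bound to the first part. By the maximal inequality for reverse
martingales, the averages of the second part stay in $[-1/4,1/4]$ except with
probability $8E[|\xi|;|\xi|>1/\varphi]$. Therefore
\begin{equation}\label{HR}
\varphi\,E[\Lambda_{1/2}\wedge\varphi^{-1}]\le CE\big[|\xi|(1\wedge\varphi|\xi|)\big].
\end{equation}

Let $\Lambda^{(j)}$ be the time $\Lambda_{1/2}$ for the sequence with $\xi_j$
deleted. It has the law of $\Lambda_{1/2}$ and is independent of $w_j$. If
$\Lambda\ge j-1$, then $|\xi_j|>j/2$ or $\Lambda^{(j)}\ge j-1$. So the
probability in the lemma is at most
\[
P(\Lambda+1>\varphi^{-1})+2\sum_{j\le1/\varphi}E[w_j;\Lambda\ge j-1]
\le4E[w|\xi|]+3\varphi E\big[(\Lambda_{1/2}+1)\wedge\varphi^{-1}\big],
\]
and \eqref{HR} completes the proof.
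\end{proof}

\begin{lemma}\label{lempty}
There are integers $C_0\ge2$ and $k_*$ such that, for all integers $A\ge1$ and
$k_0\ge k_*$, the following has probability at least $1-2^{-A}$: for some
$k\in(k_0,k_0+C_0^A]$, the cycles $1,\dots,A2^k$ contain no jump from $I_k$.
\end{lemma}

\begin{proof}
By \eqref{Zstar}, a cycle contains a jump from $I_k$ with probability at most
$C_12^{-k}$, which is at most $1/2$ for $k\ge k_*$. Put $k_i=k_0+id$ for
$1\le i\le l$. The events that the cycles in $(A2^{k_{i-1}},A2^{k_i}]$ contain
no jump from $I_{k_i}$ are independent, each of probability at least
$e^{-2C_1A}$. The cycles up to $A2^{k_{i-1}}$ contain a jump from $I_{k_i}$ with
probability at most $C_1A2^{-d}$. So the probability of failure is at most
\[
\exp(-le^{-2C_1A})+lC_1A2^{-d}.
\]
Take $l=\lceil(A+1)e^{2C_1A}\rceil$ and let $d$ be a large fixed multiple of $A$.
\end{proof}

The last lemma removes the discretization and the two smoothing steps. Define a
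random measure by
\[
Q_n(B)=\frac1{b_nL_n}\sum_{u\le T_n}J_u^2\,1_B\Big(\frac{X_{u-}-x}{b_n}\Big).
\]

\begin{lemma}\label{lred}
Under Assumptions \ref{a1}--\ref{a4} there is $c_0\in(0,1)$ such that the
following hold almost surely.

(a) If $Q_n(B)\to\theta|B|$ for all intervals $B\subset[-2,2]$, then
$\Mh\to M^2(x)$.

(b) If $Q_n([-2,2])=0$ for infinitely many $n$, then $\liminf\Mh=\sigma^2(x)$.

(c) $\Mh\ge c_0Q_n([-c_0,c_0])$ for all large $n$.
\end{lemma}

\begin{proof}
We drop the index $n$ from $\Delta,h,\eps,b,L$. Put
$\omega=(\Delta\log n)^{1/2}=o(h\wedge\eps)$ and
$\delta_j=X_{(j+1)\Delta}-X_{j\Delta}$. All estimates hold almost surely for
large $n$.

\smallskip\noindent\textbf{Step 1: sampling intervals.}
Between jumps, $\operatorname{arsinh}X$ has bounded drift and diffusion
coefficients. The exponential martingale inequality on each of the $n$ sampling
intervals and the Borel--Cantelli lemma give
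\begin{equation}\label{mod}
|X_{r'}-X_r|\lesssim\omega\,(1+|X_r|\wedge|X_{r'}|)
\end{equation}
whenever $(r,r']$ lies in a sampling interval and contains no jump.

By the strong law and Lemma \ref{lcyc}, the number of near jumps up to $T_n$ is
$O(L)$, and so is $\sum_{u\le T_n}J_u^21_I(X_{u-})$. Since $\lambda$ is bounded,
the probability that some near jump in cycle $j$ is followed by another jump
within time $j^{-2}$ is $O(j^{-2})$. As $\Delta\nu(T_n)^2\to0$, the
Borel--Cantelli lemma shows that no near jump up to $T_n$ is followed by another
jump within time $\Delta$.

Consider a sampling interval that starts in $[x-b,x+b]$ or contains a jump from
$[x-2b,x+2b]$. By the above and \eqref{mod}, it contains at most one jump. If
there is one, at time $u$, then
\begin{equation}\label{onejump}
|X_{u-}-X_{j\Delta}|\lesssim\omega,\qquad|\delta_j^2-J_u^2|\lesssim\omega(1+J_u^2).
\end{equation}
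The errors in the second estimate add up to $O(\omega L)=o(bL)$.

\smallskip\noindent\textbf{Step 2: weights.}
Let $\mathcal O=\Delta\sum_{j<n}\operatorname{Dirac}(X_{j\Delta})$. A sampling
interval on which $X$ meets $[x-3b,x+3b]$ either has oscillation $O(\omega)$ or
contains a near jump. Comparing $\mathcal O$ with the occupation measure and
using \eqref{ratio}, we obtain
\begin{equation}\label{occ}
\mathcal O(A)/L=(1+o(1))|A|+O(\omega)
\end{equation}
uniformly over intervals $A\subset[x-2b,x+2b]$. Exchanging the sums in
\eqref{est} gives
\[
\Mh=\frac1{bL}\sum_{j<n}\hat\kappa_n\Big(\frac{X_{j\Delta}-x}b\Big)\delta_j^2,\qquad
\hat\kappa_n(z)=\frac{bL}{\int K_h(a-x)\mathcal O(da)}
\int\frac{K_h(a-x)1_{\{|a-x-bz|\le\eps\}}}{\mathcal O([a-\eps,a+\eps])}\,\mathcal O(da).
\]
By \eqref{occ} and integration by parts, the two denominators are $L(1+o(1))$
and $2\eps L(1+o(1))$, uniformly in $|a-x|\le h$. The numerator of the integrand
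has total variation $O(1/h)$ and support of length at most $2(h\wedge\eps)$. So
replacing $\mathcal O(da)$ by $L\,da$ changes its integral by
$o(L(h\wedge\eps)/h)$. It follows that $\sup_z|\hat\kappa_n(z)-\kappa_n(z)|\to0$,
where
\[
\kappa_n(z)=\frac b{2\eps}\int_{|a-bz|\le\eps}K_h(a)\,da .
\]
Both functions vanish outside $[-1,1]$. The function $\kappa_n$ is a probability
density with total variation $O(b/(h\vee\eps))=O(1)$. Choose $c_1\in(0,1)$ with
$K\ge c_1$ on $[-c_1,c_1]$. For $|z|\le c_1/2$, the intervals $[-c_1h,c_1h]$ and
$[bz-\eps,bz+\eps]$ overlap in length at least $c_1(h\wedge\eps)$. Hence
\begin{equation}\label{core}
\kappa_n(z)\ge c_1^2/2\qquad\text{for }|z|\le c_1/2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: increments without jumps.}
Fix an interval $B\subset[-1,1]$ with distinct rational endpoints, and let $1_j$
indicate that $X_{j\Delta}\in x+bB$. By \eqref{occ},
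$l_n:=\sum_j1_j\sim|B|bL/\Delta$, so $l_n/\log n\to\infty$. Let $\pi$ be the
projection onto $[x-2b,x+2b]$ and put
\[
\zeta_j=\int_{j\Delta}^{(j+1)\Delta}\sigma(\pi X_t)\,dW_t,\qquad
e_j=\big(\zeta_j^2-E[\zeta_j^2\mid\mathcal F_{j\Delta}]\big)/\Delta .
\]
The conditional expectation equals $\Delta(\sigma^2(x)+O(b))$. Since the
integrand is bounded, $\max_j|\zeta_j|\lesssim\omega$, and
$E[e^{ae_j}\mid\mathcal F_{j\Delta}]\le e^{Ca^2}$ for small $|a|$. Apply Markov's
inequality to $\exp(\pm a\sum1_je_j-Ca^2l_n)$, whose mean is at most $1$. For
each small $a>0$, the Borel--Cantelli lemma gives
$|\sum1_je_j|\le Cal_n+2a^{-1}\log n$ eventually. Thus
$\sum1_j\zeta_j^2\sim\sigma^2(x)|B|bL$.

The intervals with a jump contribute $O(\omega^2L)=o(bL)$ to this sum. On the
others, $1_j=1$ implies $\delta_j=\zeta_j+O(\Delta)$, so
$\delta_j^2=\zeta_j^2+O(\omega\Delta)$. Let $Q_n^c$ be the measure on $[-1,1]$
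that puts mass $\delta_j^2/(bL)$ at $(X_{j\Delta}-x)/b$ for each interval without
a jump. We have shown that $Q_n^c(B)\to\sigma^2(x)|B|$. By monotonicity the
convergence is uniform over all intervals $B$. The bound on the variation of
$\kappa_n$ then gives $\int\hat\kappa_ndQ_n^c\to\sigma^2(x)$.

\smallskip\noindent\textbf{Step 4: conclusion.}
By Step 3 and \eqref{onejump},
\[
\Mh=\sigma^2(x)+\int\hat\kappa_n\,d\tilde Q_n+o(1),
\]
where $\tilde Q_n$ is obtained from the restriction of $Q_n$ to $[-2,2]$ by
moving each atom a distance $O(\omega/b)=o(1)$. Since $\hat\kappa_n\ge0$, this
gives (b), and with \eqref{core} it gives (c). Under the hypothesis of (a),
$\tilde Q_n(B)\to\theta|B|$ uniformly over intervals $B\subset[-1,1]$, so the
integral tends to $\theta$ as in Step 3.
\end{proof}

\subsection{The proof of Theorem \ref{series}}

For $k\in\cK$ let $n(k)$ be an index attaining the minimum that defines $t_k$.
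Note that $t_k\to\infty$. Put $q_k=2^k\phi(t_k)$, so that $q_k\asymp1/v_k$ by
Lemma \ref{lren}. Throughout, $k$ is large and $w_j=1\wedge(D_j/t_k)$. Once
$t_k\ge2R_0$,
\begin{equation}\label{clock}
w_1+\dots+w_i<1/2\quad\Longrightarrow\quad\nu(t_k)\ge i .
\end{equation}

\medskip\noindent\textbf{Part (i).}
Suppose $\sum q_k<\infty$. For each integer $A$ we have
$P(\sum_{j\le A2^k}w_j\ge1/2)\le2Aq_k$. By \eqref{clock} and the Borel--Cantelli
lemma, $2^{-k}\nu(t_k)\to\infty$. So $b_nL_n\to\infty$ by \eqref{ratio}.

Suppose $\sum q_k=\infty$. As in the classical tests of Feller \cite{fel} and
Chung and Hunt \cite{ch}, we look for one long cycle. Choose $t_k'\ge t_k$ with
$q_k':=2^k\phi(t_k')=1\wedge q_k$; then $\sum q_k'=\infty$. Let $F_k$ be the
event that $D_j>t_k'$ for some $j\in(2^{k-1},2^k]$. These events are independent
and $P(F_k)\le q_k'$. Let $E_k$ be the event that $F_k$ occurs and the cycles
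$1,\dots,2^k$ contain no jump from $I_k$. By \eqref{Zstar}, the second
requirement has probability bounded below. Conditioning on it, and then using
\eqref{G2} and Lemma \ref{ldec}, we find
\[
P(E_k)\gtrsim2^kP_x(R>t_k',\ Z_k^*=0)\ge C^{-1}q_k'-C2^{-\gamma k}.
\]
Also $P(E_k\cap E_l)\le q_k'q_l'$ for $k\ne l$. By the Kochen--Stone lemma,
infinitely many $E_k$ occur with positive probability. This event is invariant
under finite permutations of the cycles, so it has probability one by the
Hewitt--Savage law. On $E_k$ we have $\nu(t_k)<2^k$ and $Q_{n(k)}([-2,2])=0$. Now
apply \eqref{ratio} and Lemma \ref{lred}(b).

\medskip\noindent\textbf{Part (ii).}
Let $f_k(a)=a(1\wedge q_ka)$. The hypothesis says that $\sum Ef_k(V)<\infty$.
Since $Ef_k(V)\ge(1\wedge q_k)E[V(1\wedge V)]$, it implies $\sum q_k<\infty$.

Fix $\delta>0$ and an interval $B\subset[-2,2]$. Let $Z_j$ be the sum of $J_u^2$
over the jumps from $x+2^{-k}B$ in cycle $j$. By the compensation formula and
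continuity,
\begin{equation}\label{mean}
2^kEZ_1\to s(x)\theta|B|\qquad(k\to\infty).
\end{equation}
We apply Lemma \ref{lwald} to $w_j$ and $\xi_j=2^k(Z_j-EZ_1)/\delta$, with
$\varphi=2^{-k}q_k$. Lemma \ref{ldec} gives
$E[w|\xi|]\lesssim2^{-\gamma k}+\varphi$. For nonnegative numbers $a_i$,
\[
f_k\Big(\sum_ia_i\Big)\le\sum_if_k(a_i)+2q_k\sum_{i<l}a_ia_l .
\]
Take for $a_i$ the squared jumps that make up $Z_1$. The first sum has mean
$\lesssim2^{-k}(q_k+Ef_k(V))$. The sum over pairs has mean $\lesssim4^{-k}$, by
\eqref{Zstar} and the strong Markov property. Hence
\[
E\big[|\xi|(1\wedge\varphi|\xi|)\big]\lesssim2^k\big(Ef_k(Z_1)+f_k(EZ_1)\big)
\lesssim q_k+Ef_k(V).
\]
The bound in Lemma \ref{lwald} is thus summable in $k$. By \eqref{clock}, almost
surely $\nu(t_k)>\Lambda$ for all large $k$. That is,
\begin{equation}\label{lln}
\Big|\frac{2^k}i\sum_{j\le i}Z_j-2^kEZ_1\Big|\le\delta\qquad\text{for all }i\ge\nu(t_k).
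\end{equation}

Given $n$, choose $k$ with $r_n:=2^kb_n\in(1/2,1]$; then $T_n\ge t_k$. Use
\eqref{lln} at $i=\nu(T_n)$ and $i=\nu(T_n)+1$, together with \eqref{mean} and
\eqref{ratio}, and let $\delta\to0$ along a sequence. This gives
\[
Q_n'(B):=\frac{2^k}{L_n}\sum_{u\le T_n}J_u^2\,1_B\big(2^k(X_{u-}-x)\big)\to\theta|B|\quad\text{a.s.}
\]
The convergence holds simultaneously for intervals with rational endpoints, and
hence uniformly over all intervals in $[-2,2]$. Since $Q_n(B)=Q_n'(r_nB)/r_n$,
Lemma \ref{lred}(a) applies.

\medskip\noindent\textbf{Part (iii).}
We look for a large jump that is observed before $t_k$ and is soon followed by a
long cycle. Fix $A\ge1$; constants in $\lesssim$ may now depend on $A$. Put
$a_r=2^rP(V>A2^r)$ for $r\ge0$. Then $\sum a_r<\infty$ because $EV<\infty$.
Consider the pairs $(k,m)$ with $k\in\cK$ large, $m\ge k$ and
$2^m\phi(t_k)\le1/8$. Each $k$ occurs in finitely many pairs. Let
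$p_{k,m}=a_{m-k}2^m\phi(t_k)$. Splitting
$E[(V\wedge v)^2]=\int_0^v2rP(V>r)dr$ into dyadic pieces gives
\[
\sum_mp_{k,m}=q_k\sum_{r\ge0:\ 2^rq_k\le1/8}4^rP(V>A2^r)
\ge C^{-1}q_kE[(V\wedge v_k)^2]-Cq_k .
\]
Therefore $\sum_{k,m}p_{k,m}=\infty$.

Call a cycle a \emph{$(k,m)$-hit} if its first jump occurs within its first time
unit, is from a point $z$ with $c_02^{-k-2}<|z-x|\le c_02^{-k-1}$, and has a mark
$y$ with $c^2(x,y)>A2^{m-k}$. By \eqref{first}, this has probability
$\asymp2^{-m}a_{m-k}$. By Assumption \ref{a1}(ii), the jump satisfies
$J_u^2\ge c^2(x,y)/4$.

Let $\chi_{k,m}$ count the $(k,m)$-hits among the cycles $j\in(2^{m-1},2^m]$.
Let $\chi'_{k,m}$ count those that also satisfy $w_j<1/4$ and
$\sum_{i\le2^m,\,i\ne j}w_i<1/4$. Let $F_{k,m}$ be the event that $D_j>t_k$ for
some $j\in(2^m,2^{m+1}]$. It is independent of both counts, and
$P(F_{k,m})\asymp2^m\phi(t_k)$ by \eqref{G2}. Put
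\[
\Gamma_m=\sum_k\chi_{k,m}1_{F_{k,m}},\qquad
\Sigma_l=\sum_{m\le l}\sum_k\chi'_{k,m}1_{F_{k,m}},\qquad
\mathsf p_l=\sum_{m\le l}\sum_kp_{k,m}\to\infty .
\]

We first bound $E\Sigma_l$ from below. The condition on $\sum_{i\ne j}w_i$ is
independent of cycle $j$ and has probability at least $1/2$, by Markov's
inequality. Since $\sum_m2^m1_{\{c^2(x,y)>A2^{m-k}\}}\le2^{k+1}c^2(x,y)$, Lemma
\ref{ldec} gives
\[
\sum_m2^mP\big(\text{cycle 1 is a $(k,m)$-hit},\ w_1\ge1/4\big)
\lesssim2^kE_x\big[(1\wedge(R/t_k))Z_k^*\big]\lesssim2^{-\gamma k}.
\]
Hence $E\Sigma_l\ge C^{-1}\mathsf p_l-C$.

For the second moment, let $\chi_m=\sum_k\chi_{k,m}$, so that
$E\chi_m\lesssim\sum a_r$. For fixed $m$, a cycle is a $(k,m)$-hit for at most
one $k$. Thus $E[\chi_{k,m}\chi_m]\le E\chi_{k,m}\,(1+E\chi_m)$, and
\[
E\Gamma_m^2\le\sum_kP(F_{k,m})E[\chi_{k,m}\chi_m]\lesssim\sum_kp_{k,m}.
\]
Now $\Sigma_l\le\sum_{m\le l}\Gamma_m$, and $\Gamma_m,\Gamma_{m'}$ are
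independent when $|m-m'|\ge2$. So
$E\Sigma_l^2\lesssim\mathsf p_l^2+\mathsf p_l$. By the Paley--Zygmund
inequality, $\Sigma_l\to\infty$ with positive probability. By the Hewitt--Savage
law, this probability is one.

Almost surely, then, for infinitely many $k$ there is an $m$ with
$\chi'_{k,m}1_{F_{k,m}}\ge1$. For such a pair, \eqref{clock} gives
$2^m\le\nu(t_k)<2^{m+1}$. The hit is therefore observed by time $t_k$, and
$b_{n(k)}L_{n(k)}\le4s(x)2^{m-k}$ by \eqref{ratio}. Consequently
$Q_{n(k)}([-c_0,c_0])\ge A/(16s(x))$. As $A$ is arbitrary, Lemma \ref{lred}(c)
gives $\limsup\Mh=\infty$.

\medskip
The equivalences for $M^4(x)<\infty$ follow from (i) and (ii). For tail index
$\alpha_0\in(2,4)$, both $E[V(V\wedge v)]$ and $E[(V\wedge v)^2]$ are
$\asymp v^{2-\alpha_0/2}$ as $v\to\infty$, and the last assertion follows from
(i)--(iii). \qed

\subsection{The proof of Theorem \ref{main}}

Theorem \ref{series} shows that (b) implies (a).

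For the converse, we first note that any infinite set $\cK\subset\mathbb N$ and
any increasing unbounded sequence $(t_k)_{k\in\cK}$ arise from a design of the
required kind. Choose increasing integers $n_k$ such that
$2^kt_k(t_k\log n/n)^{1/2}\le1/k$ for all $n\ge n_k$. From $n_k$ until the next
of these integers, set $h_n=\eps_n=2^{-k-1}$ and $\Delta_n=t_k/n$. Since
$\nu(t)\le t$, we have $L_n=O(T_n)$ a.s. So \eqref{fine} and Assumption \ref{a4}
hold. It remains to choose $\cK$ and $t_k$.

\medskip\noindent\textbf{Condition \eqref{G} holds and $M^4(x)=\infty$.}
Choose increasing integers $l_i$, with $l_i$ divisible by $2^i$, such that
$E[(V\wedge l_i)^2]\ge2^i$. Let $(v_k)_{k\ge1}$ list the numbers $l_i$ in order,
with $l_i$ repeated $2^{-i}l_i$ times. Then $\sum v_k^{-1}<\infty$ and
$\sum v_k^{-1}E[(V\wedge v_k)^2]=\infty$. The function $U$ is continuous and
unbounded, so we may define $t_k$ by $U(t_k)=2^kv_k$. Parts (i) and (iii) of
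Theorem \ref{series} give $b_nL_n\to\infty$ and $\limsup\Mh=\infty$ a.s.

\medskip\noindent\textbf{Condition \eqref{G} fails.}
By Lemma \ref{lren}, the ratio $\eta(t)=P(D_1>t)/\phi(t)$ tends to $0$ along some
sequence $t\to\infty$. Recall that $m(t)=E[D_1\wedge t]=t\phi(t)$. Truncation at
$t$ and Chebyshev's inequality give
\begin{equation}\label{wlln}
P\Big(|D_1+\dots+D_i-im(t)|>\tfrac12im(t)\Big)\le\eta(t)\,i\phi(t)+\frac4{i\phi(t)} .
\end{equation}
For $A=1,2,\dots$ we choose a time $r_A$, and then define $k_A$, $\cK_A$ and
$t_k$ by
\[
2^A\le2^{k_A}\phi(r_A)<2^{A+1},\qquad
\cK_A=\mathbb N\cap(k_A,\,k_A+C_0^{8A}],\qquad
t_k=2A2^km(r_A)\quad(k\in\cK_A).
\]
Sum \eqref{wlln}, with $t=r_A$, over $i\in\{A2^k,8A2^k\}$ and $k\in\cK_A$. The
second terms contribute at most $5\cdot2^{-A}$. The first terms contribute at
most $\eta(r_A)$ times a number depending only on $A$. We choose $r_A$ so that
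this is at most $2^{-A}$, and so large that $r_A>r_{A-1}$ and $k_A$ exceeds both
$k_*$ and $\max\cK_{A-1}$. Put $\cK=\bigcup_A\cK_A$. The sequence $t_k$ is
increasing and unbounded.

By the Borel--Cantelli lemma, almost surely for all large $A$ and all
$k\in\cK_A$, the first $A2^k$ cycles last at most $3t_k/4$ and the first $8A2^k$
cycles last at least $2t_k$. Hence
\[
A2^k\le\nu(t_k)<8A2^k .
\]
The lower bound gives $b_nL_n\to\infty$ a.s. By the upper bound and Lemma
\ref{lempty}, applied with $8A$, almost surely every $\cK_A$ with $A$ large
contains a $k$ with no jump from $I_k$ up to time $t_k$. Lemma \ref{lred}(b)
yields $\liminf\Mh=\sigma^2(x)<M^2(x)$. \qed

\subsection{The proofs of Theorem \ref{loglog} and Corollary \ref{stat}}

\noindent\textbf{Part (i).}
By \eqref{ratio}, the hypothesis gives $\nu(t_k)/(2^k\log k)\to\infty$. Let $Z_j$
be as in \eqref{mean}. By \eqref{Zstar} and the strong Markov property, a cycle
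contains at least $r$ jumps from $I_k$ with probability at most $(C_12^{-k})^r$.
These jumps are bounded, so $E[Z_1^2e^{Z_1}]\lesssim2^{-k}$ for large $k$. Thus
$Ee^{a(Z_1-EZ_1)}\le\exp(Ca^22^{-k})$ for $|a|\le1$. The maximal inequality for
the corresponding exponential supermartingales gives a constant $C_\delta$ such
that
\[
P\Big(\Big|\sum_{j\le i}(Z_j-EZ_1)\Big|>\delta2^{-k}i\ \text{ for some }i\ge C_\delta2^k\log k\Big)\le2k^{-2}.
\]
So \eqref{lln} holds for all large $k$, and we conclude as in Theorem
\ref{series}(ii).

\medskip\noindent\textbf{Part (ii).}
Here $\cK$ contains all large integers, and $\nu(t_k)+1=o(2^k\log k)$ a.s. Apply
Lemma \ref{lempty} with $k_0=C_0^A$. Almost surely, for every large $A$, there is
a $k\in(C_0^A,2C_0^A]$ with no jump from $I_k$ in the first $A2^k$ cycles. Since
$A\asymp\log k$, these cycles extend beyond time $t_k$, and Lemma \ref{lred}(b)
applies.

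\medskip\noindent\textbf{The stationary case.}
The mean occupation measure of a cycle is the invariant measure of $X$, and its
total mass is $ED_1$. So positive recurrence means $ED_1<\infty$. Then
$tP(D_1>t)\to0$ and $t\phi(t)\to ED_1$, so \eqref{G2} fails. Moreover
$L_n/T_n\to s(x)/ED_1\in(0,\infty)$ a.s. Under the first bandwidth condition of
the corollary, $1/b_n\le T_n$ eventually. Under the second,
$1/b_n\ge T_n/\log\log T_n$ eventually. Both conclusions now follow from Theorem
\ref{loglog}. \qed

\end{document}
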